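# How much server overload does bandwidth-aware VM allocation need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cloud provider that sells bandwidth guarantees must place a graph of virtual machines (VMs) on the servers of an $n$-node tree network while keeping link congestion low. Dutta, Kapralov, Post and Shinde showed that this problem is very hard to approximate when a server holds one VM. Their reductions fill every server, so one might expect the hardness to disappear once servers may be slightly overloaded.

We show that it does not, and we determine the overload that quasi-polynomial time algorithms need. Suppose that the ratio between bandwidths is polynomially bounded and that the congestion may exceed the optimum by a factor $\alpha$, where $\log^{15}n\le\alpha\le n^{1/(\log\log n)^2}$. Then $\Theta(\log^2 n/\log\alpha)$ VMs per server are sufficient for every request graph, and they are necessary unless $\mathcal{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{m^\delta})$. The lower bound holds for identical VMs and a request that is an unweighted tree. For path requests with arbitrary bandwidths, under the same assumption, the threshold is $\Theta(\log^2 n/\log\log n)$ for every $\alpha$ between $\log^2 n$ and $2^n$. Assuming only $\mathcal P\ne\mathcal{NP}$, no constant overload yields a polylogarithmic approximation in polynomial time, even on networks of height seven.

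## 1 Introduction

Tenants of an Infrastructure-as-a-Service provider need predictable network performance as well as computing power. They can express this need as a request graph, whose nodes are VMs and whose edges specify bandwidth to be reserved. The provider chooses a server for each VM. When traffic is routed along a tree, this choice fixes the flow on every link, and the natural objective is to minimize the largest ratio of flow to capacity.

Dutta, Kapralov, Post and Shinde [DKPS12a] solved this problem exactly in time $O(3^kn)$ for $k$ VMs. They also proved that, unless $\mathcal P=\mathcal{NP}$, large requests admit no useful approximation, even if they are weighted paths or unweighted trees. Both proofs encode 3-partition, and both use data centers without a single spare server.

Hardness of this kind is usually fragile. Balanced graph partitioning is inapproximable for the same reason, yet it has a polylogarithmic approximation once the parts may be slightly too large [AR06]. Dutta et al. later obtained such a result for a class of chain requests [DKPS12b]. Since providers keep spare capacity, the practical question is *how much slack on the servers makes it possible to allocate general requests with low congestion*.

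For quasi-polynomial time algorithms we answer this question up to a constant factor, under a complexity assumption. The required slack is almost quadratic in $\log n$.

### 1.1 Our Contributions

An *$(\alpha,\beta)$-approximation* places at most $\beta$ VMs on each server, and its congestion is at most $\alpha$ times the best achievable with one VM per server. We write $\mathrm{QP}$ for quasi-polynomial time and $\mathrm{SUBEXP}$ for $\bigcap_{\delta>0}\mathrm{DTIME}(2^{m^\delta})$, where $m$ is the input length.

Our first and main result is a lower bound. Let $\log n\le\alpha\le n^{1/(\log\log n)^2}$. Unless $\mathcal{NP}\subseteq\mathrm{SUBEXP}$, there is no quasi-polynomial time $(\alpha,\,o(\log^2n/\log\alpha))$-approximation, even for unweighted tree requests (Theorem 8). When $\alpha\ge2^{\log^\epsilon n}$ for a constant $\epsilon>0$, it is enough to assume $\mathcal{NP}\not\subseteq\mathrm{QP}$. For weighted paths, unless $\mathcal{NP}\subseteq\mathrm{SUBEXP}$, overload $o(\log^2n/\log\log n)$ does not even permit $\alpha=2^n$ (Theorem 7).

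Second, we show that shallow networks do not remove the difficulty. Unless $\mathcal P=\mathcal{NP}$, no polynomial time algorithm with constant overload achieves these congestion factors on networks of height seven (Theorem 9).

Third, we match the lower bounds (Theorem 14). For arbitrary requests with polynomially bounded bandwidth ratio and $\log^{15}n\le\alpha\le n$, we give an $(\alpha,\,O(\log^2n/\log\alpha))$-approximation that runs in time $n^{O(\log n/\log\alpha)}$. For tree requests with arbitrary bandwidths, both factors can be made $O(\log^2n/\log\log n)$ in quasi-polynomial time. It follows that, unless $\mathcal{NP}\subseteq\mathrm{SUBEXP}$, this is exactly the quasi-polynomial time approximability of the mapping problem of Bansal et al. [BLNZ15] for trees of identical VMs (Corollary 15).

### 1.2 Outline of the paper

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 contains the lower bounds and Section 5 the algorithm. Section 6 lists open questions.

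## 2 Related Work

For tree networks, Figiel et al. [F+21] gave an exact algorithm for a minimum cost version of the problem, again exponential in $k$. Dutta et al. [DKPS12b] studied collections of chains attached to the gateway, each with a single bandwidth. With server capacities enlarged by a factor $1+\epsilon$, they approximate congestion within $O(H\log n/\epsilon^2)$ on trees of height $H$. Our results rule out such a guarantee when the bandwidth varies along a chain. Rost and Schmid [RS20] proved hardness for many variants on general networks.

Bansal, Lee, Nagarajan and Zafer [BLNZ15] minimize the larger of server load and link congestion. For tree requests of depth $d$ they obtain an $O(d^2\log(nd))$-approximation in time $n^{O(d)}$. Our algorithm uses their type of linear program, with the exponential moment analysis developed for tree labeling problems [G+22, BLR25]. Saving a factor $\log\log n$ by merging levels is an idea of Grandoni, Laekhanukit and Li [GLL19]. We combine these tools with Räcke's decomposition [Räc02, HHR03], applied to the request, and with a lemma that trades its height for accuracy. Expander hierarchies [GRST21] offer a related tradeoff, with a loss exponential in the height.

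Chekuri and Khanna [CK04] showed that vector scheduling has no constant factor approximation, and Sandeep [San21] proved an almost logarithmic lower bound. Theorem 9 uses the argument of [CK04]. Recursive constructions with gaps close to $\log^2n$ go back to Halperin and Krauthgamer [HK03] for group Steiner tree. The closest such result for a min-max objective is the $\tilde\Omega(\log^2n)$ hardness of shortest paths with vector costs, due to Carlson, Makarychev and Mosenzon [CMM25]. In all these problems the input names many different resources or groups. Our instances have identical VMs and identical servers, so such distinctions must be simulated by topology. Our gap also has no $\log\log n$ loss.

## 3 Preliminaries

We use the model of [DKPS12a]. The network $T$ is a tree on $n$ nodes, rooted at a gateway $g$, with link capacities $c_e>0$. Its leaves are *servers* and its other nodes are *switches*. The request is an undirected graph on $g$ and $k$ VMs, with a bandwidth $f_{uv}>0$ on each edge. There are at least $k$ servers. We let $\theta$ be the ratio of the largest bandwidth to the smallest. A request is a *tree* or a *path* if its VMs induce one.

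A *placement* $\pi$ maps VMs to servers and $g$ to itself. Its *load* is the largest number of VMs on one server. Its *congestion* is
$$
\max_{e\in T}\ \frac1{c_e}\sum_{uv:\ e\text{ lies between }\pi(u)\text{ and }\pi(v)}f_{uv}.
$$
Let $\mathrm{OPT}$ be the least congestion of a placement of load 1. An $(\alpha,\beta)$-approximation returns a placement of congestion at most $\alpha\cdot\mathrm{OPT}$ and load at most $\beta$.

Logarithms are binary, and running times omit a factor polynomial in the input length. All reductions are deterministic. The recently announced $2^{o(m)}$-time algorithms for 3-SAT on $m$ variables (see [MIT26]) do not contradict $\mathcal{NP}\not\subseteq\mathrm{SUBEXP}$.

## 4 Hardness results

The main reduction has two steps. We first amplify a constant gap for graph coloring into a large gap for an assignment problem with many resources. We then simulate the resources by trees of identical VMs. The starting point is the following theorem.

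**Theorem 1** ([Pet94, FHKS02]). *There is a constant $\eta>0$ for which it is $\mathcal{NP}$-hard to distinguish 5-regular graphs that are 3-colorable ("yes-graphs") from 5-regular graphs in which every 3-coloring leaves at least an $\eta$ fraction of the edges monochromatic ("no-graphs").*

Taking disjoint copies of a graph preserves both cases.

### 4.1 Amplifying the gap

**Jobs and triples.** Let $G$ be 5-regular with $N$ vertices. Let $J_0=V(G)\cup E(G)\cup P$, where $P$ is a set of new elements, chosen so that $|J_0|$ is a power of two in $[7N,14N)$. Then $|P|\ge|J_0|/2$. The set of *jobs* is $J=J_0\times\mathbb Z_3$. We form a list of *triples* of jobs, consisting of

- the triple $\{(u,a),(v,a),(e,a)\}$ for every edge $e=uv$ and every $a\in\mathbb Z_3$;
- the triple $\{x\}\times\mathbb Z_3$, repeated 3 times for $x\in V(G)$, 7 times for $x\in E(G)$, and 8 times for $x\in P$.

Every job lies in exactly eight triples, so the list has length $Q=8|J_0|$. Triples of the first kind make up at least $1/15$ of it.

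A coloring $J\to\mathbb Z_3$ is *pinned* if it gives $(p,a)$ the color $a$ for all $p\in P$. A triple is *rainbow* if it receives three different colors. Under any pinned coloring, at least half of the triples are rainbow.

If $G$ is a no-graph, every coloring leaves at least an $\eta/15$ fraction of the triples non-rainbow. If $G$ is a yes-graph, extend a proper coloring $\chi$ by giving each edge the color missing from its ends and giving $P$ the color 0. Then
$$
\chi^*(x,a)=\chi(x)+a
$$
is pinned, makes every triple rainbow, and uses each color $|J|/3$ times.

**Strategies.** Fix a depth $D$ and consider words over $J$ of length at most $D$. A *strategy* assigns a pinned coloring $\chi_v$ to every word $v$ of length less than $D$. It gives the word $j_1\cdots j_i$ the *address*
$$
\big(\chi_\emptyset(j_1),\ \chi_{j_1}(j_2),\ \dots,\ \chi_{j_1\cdots j_{i-1}}(j_i)\big)\in\mathbb Z_3^i .
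$$

**Tests.** Index the triples by the field $\mathbb F$ of order $Q$, and also regard $J$ as a subset of $\mathbb F$. Let $s$ be the power of two in $[\log N,2\log N)$, and fix a map $\rho:\mathbb F\to[s]$ with fibers of equal size.

A *selector* $\sigma$ consists of a point $\xi\in\mathbb F$, three polynomials $h_0,h_1,h_2$ over $\mathbb F$ of degree at most 3, and a map $\tau:[s]\to\{0,1\}$. It gives a word $v=j_1\cdots j_i$ the *fingerprint* $\hat v=\sum_l j_l\xi^{l-1}$, the *bucket* $\rho(h_2(\hat v))$, and the triple
$$
\sigma(v)=h_{\tau(\text{bucket of }v)}(\hat v).
$$
A sequence of selectors $\sigma_1,\dots,\sigma_D$ defines the *test*
$$
U=\{\,j_1\cdots j_D:\ j_i\in\sigma_i(j_1\cdots j_{i-1})\text{ for all }i\,\}.
$$
There are at most $(Q^{13}2^s)^D=N^{O(D)}$ tests. Since selectors may be constant, every word in $J^D$ belongs to a test.

For a yes-graph, the strategy that always uses $\chi^*$ gives distinct addresses to the words of any test. Indeed, where two such words first differ, their letters lie in one triple.

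For a no-graph, consider $z$ words with a common address. On average, $z$ of their selected children share the next address, and the non-rainbow triples make this number fluctuate. Choosing the better of two options in each bucket turns the fluctuation into a gain of order $\sqrt{sz}$. After $D$ levels we reach about $sD^2$ words. The next lemma makes this precise, and shows that it survives the deletion of a small set of words.

**Lemma 2.** *There are constants $c_0,C_0>0$ and $0<\delta_0\le1/8$ with the following property. Let $G$ be a no-graph with $N$ large, let $C_0\log\log N\le D\le N^{\delta_0}$, and put $L=c_0D^2\log N$. For every strategy and every $X\subseteq J^D$ with $|X|\le N^{-1/2}|J|^D$, there is a test $U$ such that more than $L$ words of $U\setminus X$ have the same address.*

*Proof.* Let $b(v)$ be the fraction of the length-$D$ extensions of $v$ that lie in $X$. Given a threshold $t>0$, define the weight
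$$
\omega(v)=\max\{0,\ 1-b(v)/t\}.
$$
By convexity, the average of $\omega(vj)$ over $j\in J$ is at least $\omega(v)$. All jobs lie in equally many triples. Hence, for a uniformly random triple $S$ and a uniformly random color $a$,
$$
\mathbb E\sum_{j\in S:\ \chi_v(j)=a}\omega(vj)\ \ge\ \omega(v).\tag{1}
$$

We choose the selectors one at a time. At level $i$ we keep a set $Z$ of words of length $i$ that obey the first $i$ selectors, share an address, and have positive weight. Its *mass* is $\mu=\sum_{v\in Z}\omega(v)\le|Z|$. Initially $Z=\{\emptyset\}$ and $t=2N^{-1/2}$, so $\mu\ge1/2$. To *descend*, we choose a selector $\sigma$ and a color $a$, and replace $Z$ by the words $vj$ of positive weight with $v\in Z$, $j\in\sigma(v)$ and $\chi_v(j)=a$.

Put $\eta_1=\eta/45$ and $\eta_2=\eta_1/12$. Call $v$ *clean* if $b(v)\le\eta_2t$. Until level $D$ is reached, we apply one of three moves.

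*Move A: $\mu>L$.* By (1), some constant selector and some color let us descend without losing mass.

*Move B: $\mu\le L$, and fewer than half of the words in $Z$ are clean.* We double $t$ and stay at the same level. No weight decreases, and each unclean word of $Z$ gains at least $\eta_2/2$. So $\mu$ grows by a factor of at least $1+\eta_2/4$.

*Move C: $\mu\le L$, and at least half of the words in $Z$ are clean.* We claim that we can descend to mass at least
$$
\mu+c_1\min\{\mu,\sqrt{s\mu}\}\tag{2}
$$
for a constant $c_1\in(0,1]$ that depends only on $\eta$.

Clean words have weight at least $1/2$, so $|Z|\le4L$. Two words of $Z$ have equal fingerprints for fewer than $D$ values of $\xi$. For small $\delta_0$ we have $16DL^2<Q$, so we can fix $\xi$ to make all fingerprints in $Z$ distinct.

Choose $h_0,h_1,h_2$ and $a$ independently and uniformly. For $\iota\in\{0,1\}$ let
$$
Y_v^\iota=\sum_{j\in h_\iota(\hat v):\ \chi_v(j)=a}\omega(vj),\qquad W_v=Y^0_v-Y^1_v .
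$$
For a bucket $B$, let $W_B$ be the sum of $W_v$ over the words of $Z$ in $B$. Let $\tau$ pick the better option in each bucket. The new mass is then
$$
\tfrac12\sum_{v\in Z}(Y_v^0+Y_v^1)+\tfrac12\sum_B|W_B| .\tag{3}
$$
By (1), the first term has expectation at least $\mu$. We bound the second by the fourth moment method [Ber97].

Let $v$ be clean, and let $\tilde W_v$ be defined like $W_v$ with all weights equal to 1. Suppose that $h_0(\hat v)$ is not rainbow, that $h_1(\hat v)$ is rainbow, and that $a$ does not occur exactly once in $h_0(\hat v)$. Then $|\tilde W_v|\ge1$, and this event has probability at least $\frac\eta{15}\cdot\frac12\cdot\frac23=\eta_1$. Since $1-\omega(vj)\le b(vj)/t$, we also have
$$
\mathbb E|W_v-\tilde W_v|\le6b(v)/t\le\eta_1/2 .
$$
Thus $\mathbb E|W_v|\ge\eta_1/2$, and $\mathbb EW_v^2\ge\eta_1^2/4$.

Conditioned on $a$ and $h_2$, the variables $W_v$ are 4-wise independent, have mean zero, and lie in $[-3,3]$. A bucket holding $z$ words therefore has conditional fourth moment at most $243z^2$. The buckets of different words are uniform and pairwise independent. Consequently,
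$$
\sum_B\mathbb EW_B^2=\sum_{v\in Z}\mathbb EW_v^2\ge\frac{\eta_1^2}{8}|Z|,
\qquad
\sum_B\mathbb EW_B^4\le243\,|Z|\Big(1+\frac{|Z|}s\Big).
$$
Hölder's inequality gives
$$
\sum_B\mathbb E|W_B|\ \ge\ \frac{\big(\sum_B\mathbb EW_B^2\big)^{3/2}}{\big(\sum_B\mathbb EW_B^4\big)^{1/2}}
=\Omega\Big(\frac{|Z|}{\sqrt{1+|Z|/s}}\Big).
$$
As $|Z|\ge\mu$, some outcome makes (3) at least (2). This proves the claim.

The mass never decreases, so Move B occurs $O(\log L)$ times. The process therefore reaches level $D$, with $t\le N^{-1/2}L^{O(1)}$. This is at most 1 if $\delta_0$ is small enough.

Set $c_0=c_1^2/36$, and suppose that the final mass is at most $L$. Then all $D$ descents used Move C. By (2), the mass reaches $s$ within $O(\log s)$ descents, which is at most $D/2$ if $C_0$ is large. Each later descent increases $\sqrt\mu$ by at least $c_1\sqrt s/3$. The final mass then exceeds $c_1^2sD^2/36\ge L$, a contradiction.

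So the final set $Z$ has more than $L$ words. None lies in $X$, because a word of $X$ has $b(v)=1\ge t$ and hence weight zero. ∎

### 4.2 Simulating resources with identical VMs

A *supply system* has a set $J$, integers $q\ge2$ and $D\ge1$, and a set $\mathcal R$ of at least four resources. Each word in $J^D$ *demands* a nonempty set of resources. Each address $u\in\mathbb Z_q^D$ has a *supply* $m(u,r)\in\{0,\dots,|J|^D\}$ of each resource $r$. There are also positive limits $\kappa_1,\dots,\kappa_D\le|J|^D$.

A *solution* is a map $\varphi:J^{\le D}\to\mathbb Z_q^{\le D}$ that preserves lengths and prefixes and satisfies two conditions. Each address of length $i\ge1$ receives at most $\kappa_i$ words. Each $u\in\mathbb Z_q^D$ receives at most $m(u,r)$ words that demand $r$.

Given a supply system and positive integers $\alpha,\beta$, we build an allocation instance.

**Shapes.** Put $\gamma=2\alpha+5\beta$ and $p=1+\lceil\log\log|\mathcal R|\rceil$. We define rooted trees, called *shapes*, of heights 1 to 4.

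1. For $1\le i\le2p$, the $i$-th shape of height 1 is a star with $\gamma^i$ leaves.
2. The $i$-th shape of height 2 is a root above $\gamma^{4p-2i+1}$ copies of the $i$-th star. It has $\gamma^{4p-i+1}$ leaves.
3. For $h=3,4$, divide the shapes of height $h-1$ into pairs. For each way of choosing one shape from every pair, form a root above $\gamma$ copies of each chosen shape.

There are $2^{2^{p-1}}\ge|\mathcal R|$ shapes of height 4, each of size $\gamma^{O(p)}$. Assign a different one, $F_r$, to each resource $r$.

**The instance.** Put $M=4(\alpha+\beta)(q|J|)^D$.

The request starts with the prefix tree on $J^{\le D}$. Below each $v\in J^D$ we attach $M$ copies of $F_r$ for every $r$ that $v$ demands. Every node is a VM, every edge has bandwidth 1, and there are no edges to the gateway.

The switches start with the prefix tree on $\mathbb Z_q^{\le D}$, whose root is the gateway. Below each $u\in\mathbb Z_q^D$ we attach $M\cdot m(u,r)$ copies of $F_r$ for every $r$. Each switch of depth at most $D$ gets $|J|^D$ servers, which we call *upper servers*. Every other switch gets one server. Server links have capacity $k$. The link above a switch of depth $i$ is a *switch link of depth $i$*. Its capacity is $\kappa_i$ if $i\le D$, and 1 otherwise. The network has height at most $D+6$.

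**Aligned and tame placements.** A placement is *aligned* if it has load 1, the root VM is on a server of the gateway, and the children of a VM on a server of switch $y$ are on servers of children of $y$.

A solution $\varphi$ yields an aligned placement of congestion at most 1. We put each word $v$ on its own server of $\varphi(v)$, and we map each copy of $F_r$ below $v$ onto its own copy of $F_r$ below $\varphi(v)$. In particular, an instance with more VMs than servers comes from a system with no solution, and our reductions reject it at once.

The *depth* of a request edge is the depth of its lower endpoint. An edge *escapes* through a switch link of depth $i$ if it is routed over that link and its own depth exceeds $i$. A placement is *tame* if it has load at most $\beta$ and at most $\alpha c_e$ edges escape through each switch link $e$. Every placement of congestion at most $\alpha$ and load at most $\beta$ is tame.

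A VM lies *beneath* a switch if its server is in the subtree of that switch. For a VM $x$ and a switch $y$ of the same depth in $\{D+1,\dots,D+4\}$, write $x\to y$ if $x$ lies beneath $y$. Both $x$ and $y$ are roots of shapes.

**Lemma 3.** *In a tame placement, $x\to y$ implies that $x$ and $y$ have the same shape. For each $y$, at most $4\beta$ VMs $x$ satisfy $x\to y$.*

*Proof.* Suppose $x\to y$. The link above $y$ has capacity 1, so all but $\alpha$ of the child subtrees of $x$ lie entirely beneath $y$. Each kind of child subtree occurs at least $\gamma$ times. Writing $\ell(\cdot)$ for the number of leaves of a shape, we obtain two facts.

(a) If the height is at least 2, each shape among the children of $x$ occurs at a child $x'$ with $x'\to y'$ for some child $y'$ of $y$. This holds because $\gamma>\alpha+\beta$ and the server of $y$ holds at most $\beta$ VMs.

(b) We have $\sum_{x:\,x\to y}\ell(x)\le4\beta\,\ell(y)$. Indeed, since $\gamma\ge2\alpha$, at least half of the leaves of each such $x$ lie beneath $y$, where there are at most $2\ell(y)$ servers.

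Let $x\to y$, where $x$ and $y$ have the $i$-th and $j$-th shapes of height 2. Since $4\beta<\gamma$, fact (b) gives $j\le i$. Applying (a), and then (b) to the resulting pair of stars, gives $i\le j$.

For heights 3 and 4, fact (a) and induction show that every shape chosen in $x$ is also chosen in $y$. Both choose one shape per pair, so they are equal. The second statement now follows from (b). ∎

**Lemma 4.** *In a tame placement, each $v\in J^D$ lies beneath some switch $\psi(v)\in\mathbb Z_q^D$. For all $u$ and $r$, at most $8\beta\,m(u,r)$ words $v$ with $\psi(v)=u$ demand $r$.*

*Proof.* Let $v$ demand $r$, and consider the roots of its $M$ copies of $F_r$. At most $2\beta(q|J|)^D$ of them are on upper servers. For at most $\alpha(q|J|)^D$ of them, the edge to $v$ crosses a switch link of depth $D$. At least $M/2$ roots remain.

Each remaining root lies beneath a switch $y$ of depth $D+1$, and $v$ lies beneath the parent of $y$. This defines $\psi(v)$. By Lemma 3, $y$ has shape $F_r$ and receives at most $4\beta$ roots. A switch $u$ has $M\cdot m(u,r)$ such children, and the bound follows. ∎

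We now combine the two steps.

**Lemma 5.** *Fix a constant $K$. We are given a large integer $n$, an integer $\alpha$ with $\log n\le\alpha\le n^{1/(\log\log n)^2}$, and a 5-regular graph with at most $\alpha^K$ vertices. In time polynomial in $n$ we can build an instance of the above form, with at most $n$ nodes and with parameters $\alpha$ and $\beta=\Omega_K(\log^2n/\log\alpha)$, such that:*

- *for a yes-graph, there is an aligned placement of congestion at most 1;*
- *for a no-graph, there is no tame placement.*

*Proof.* Let $G$ consist of the fewest disjoint copies of the input graph that give $N\ge\alpha^{1/\delta_0}$ vertices. Then $\log N=\Theta_K(\log\alpha)$. Put $D=\lfloor\log n/(C_1\log N)\rfloor$ for a large constant $C_1$. We have $D\le\log n\le N^{\delta_0}$ and $D=\Omega_K((\log\log n)^2)$, so $D$ is in the range of Lemma 2. Put
$$
\beta=\lfloor L/8\rfloor=\Omega_K(\log^2n/\log\alpha).
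$$

Take $J$ from Section 4.1, $q=3$ and $\kappa_i=(|J|/3)^i$. There are two kinds of resources.

- Each test is demanded by its words and has supply 1 at every address.
- Each pair $(i,a)\in[D]\times\mathbb Z_3$ is demanded by the words whose $i$-th letter lies in $P\times\{a\}$. Its supply is $|J|^D$ at addresses whose $i$-th digit is $a$, and 0 elsewhere.

There are $N^{O(D)}$ resources, and the shapes have size $N^{O(\log(D\log N))}\le N^{O(D)}$. The instance thus has size $N^{O(D)}$, which is at most $n$ if $C_1$ is large. For a yes-graph, applying $\chi^*$ to each letter gives a solution of the supply system.

Now let $G$ be a no-graph, and suppose there is a tame placement. Let $X\subseteq J^D$ contain the words whose path from the root includes an escaping edge. An edge of depth $i+1\le D$ can escape only through links of depth at most $i$. These have total capacity at most $2|J|^i$. So at most a $2\alpha/|J|$ fraction of the edges of each such depth escape, and
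$$
|X|/|J|^D\le2\alpha D/|J|\le N^{-1/2}.
$$

If $w\notin X$, no edge between $w$ and its prefix of length $i$ crosses a switch link of depth $i$. That prefix therefore lies beneath the switch given by the first $i$ digits of $\psi(w)$. Hence the following strategy is well defined. If a word $vj$ of length $i$ has an extension $w\notin X$, let $\chi_v(j)$ be the $i$-th digit of $\psi(w)$. Otherwise, writing $j=(x,a)$, let $\chi_v(j)=a$.

Lemma 4, applied to the resources $(i,a)$, shows that these colorings are pinned. Every $w\notin X$ has address $\psi(w)$. By Lemma 2, more than $L\ge8\beta$ words of one test have the same value of $\psi$. This contradicts Lemma 4. ∎

### 4.3 Weighted topologies

**Lemma 6.** *Given an instance from Section 4.2 and a positive integer $A$, we can in polynomial time change the capacities and replace the request by a weighted path on the same VMs, so that the following holds. Aligned placements have congestion at most 1. In a placement of congestion at most $A$, no edge of the original request escapes.*

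*Proof.* Put $\Gamma=Ak+1$. List the VMs in depth-first preorder, and join each VM of depth $i\ge1$ to its predecessor with bandwidth $\Gamma^i$. Give switch links of depth $i$ capacity $k\Gamma^i$, and give server links capacity $k\Gamma^{D+5}$.

Both ends of a path edge of bandwidth $\Gamma^i$ are in the subtree of one VM of depth $i-1$. In an aligned placement, this edge therefore crosses no switch link of depth less than $i$. The congestion is at most 1.

Suppose an original edge with upper endpoint $x$ escapes through a link of depth $i$. Then $x$ has depth at least $i$, so its subtree is an interval of the path in which all bandwidths are at least $\Gamma^{i+1}$. The link splits this interval, and its congestion is at least $\Gamma/k>A$. ∎

**Theorem 7.** *Unless $\mathcal{NP}\subseteq\mathrm{SUBEXP}$, there is no quasi-polynomial time $(2^n,\ o(\log^2n/\log\log n))$-approximation for weighted path requests.*

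*Proof.* Fix $\delta>0$, and take a graph from Theorem 1 with $N_0$ vertices. Apply Lemma 5 with $n=2^{\lceil N_0^\delta\rceil}$, $\alpha=\log n$ and $K=1/\delta$. Then apply Lemma 6 with $A=2^n$.

For large $N_0$ the algorithm returns load at most $\beta$. For a yes-graph its congestion is at most $2^n$. For a no-graph this is impossible, since the placement would be tame for the original instance. We thus distinguish the two cases in time $2^{N_0^{O(\delta)}}$. As $\delta$ is arbitrary, $\mathcal{NP}\subseteq\mathrm{SUBEXP}$. ∎

### 4.4 Unweighted topologies

**Theorem 8.** *Let $\alpha(n)$ be an integer function, computable in time polynomial in $n$, with $\log n\le\alpha(n)\le n^{1/(\log\log n)^2}$ for large $n$. Suppose there is a quasi-polynomial time $(\alpha,\ o(\log^2n/\log\alpha))$-approximation for unweighted tree requests. Then $\mathcal{NP}\subseteq\mathrm{SUBEXP}$. If moreover $\alpha(n)\ge2^{\log^\epsilon n}$ for a constant $\epsilon>0$, then $\mathcal{NP}\subseteq\mathrm{QP}$.*

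*Proof.* Take a graph from Theorem 1 with $N_0$ vertices. For the first statement, fix $\delta>0$ and put $n=2^{\lceil N_0^\delta\rceil}$ and $K=1/\delta$. For the second, put $n=2^{\lceil(\log N_0)^{1/\epsilon}\rceil}$ and $K=1$. In both cases $N_0\le\alpha(n)^K$, so Lemma 5 applies.

Pad the network to exactly $n$ nodes by attaching servers to the gateway through links of capacity $1/(2\alpha)$. The request is connected and has more than $\beta$ VMs. Hence no placement of load at most $\beta$ and congestion at most $\alpha$ uses these servers.

For large $N_0$ the algorithm returns load at most $\beta$. By Lemma 5, its congestion is at most $\alpha$ for a yes-graph and greater than $\alpha$ for a no-graph. The running time is $2^{N_0^{O(\delta)}}$ in the first case, and quasi-polynomial in $N_0$ in the second. ∎

### 4.5 Networks of fixed height

**Theorem 9.** *Let $\beta$ be any constant. Unless $\mathcal P=\mathcal{NP}$, there is no polynomial time $(2^n,\beta)$-approximation for weighted paths, and no polynomial time $(n^{1/(\log\log n)^2},\beta)$-approximation for unweighted trees. This holds on networks of height seven.*

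*Proof.* We may assume that $\beta$ is an integer. For every $\epsilon>0$, it is $\mathcal{NP}$-hard to approximate the chromatic number of an $N$-vertex graph $G$ within $N^{1-\epsilon}$ [Zuc07].

Following [CK04], for each $q\in\{2,\dots,N\}$ form a supply system with $D=1$, $J=V(G)$ and $\kappa_1=N$. Its resources are the cliques with at most $8\beta+1$ vertices. Each is demanded by its vertices and has supply 1 everywhere. Build the instance with $\alpha=\lceil N^{1/\log\log N}\rceil$. It has height seven and size $n=N^{O(1)}$, so $n^{1/(\log\log n)^2}\le\alpha$ for large $N$. For paths, also apply Lemma 6 with $A=2^n$.

If $G$ is $q$-colorable, the system has a solution, and the algorithm returns a tame placement. Conversely, by Lemma 4, a tame placement partitions $G$ into $q$ parts with no clique of size $8\beta+1$. By the Erdős–Szekeres bound, any $z$ vertices of one part contain an independent set of size $\lfloor z^{1/(8\beta)}\rfloor$. So each part can be colored with $O(N^{1-1/(8\beta)})$ colors. The least $q$ for which the algorithm returns a tame placement therefore approximates the chromatic number within this factor. ∎

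## 5 Algorithm

We replace the request by a shallow forest with nearly the same cuts, and we place the forest by rounding a linear program. The forest contains *auxiliary nodes*. These may be mapped to any node of $T$, and they do not count towards the load.

### 5.1 Creation of a shallow request

At a loss of a factor 2 in congestion, we may assume that the bandwidths are integers between 1 and $\lceil\theta\rceil$. The following theorem is obtained by decomposing each component of the request.

**Theorem 10** ([Räc02, HHR03]). *In time polynomial in $k$ and $\theta$, one can compute a rooted forest $R$ of height $H=O(\log k)$ whose leaves are the nodes of the request, with positive integer edge weights of total at most $(k\theta)^{O(1)}$, that has the following property. For every set $S$ of leaves, the minimum cut in $R$ between $S$ and the other leaves is at least the bandwidth leaving $S$ in the request, and at most $O(\log^3k)$ times this bandwidth.*

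**Lemma 11.** *A placement of $R$ restricts to a placement of the request with no larger congestion. Every placement of the request extends to $R$ with congestion larger by a factor $O(\log^3k)$.*

*Proof.* The flow on a link is the weight of a cut, which gives the first statement.

For the second, let $S_u$ be the set of VMs in the subtree of a node $u\ne g$ of $T$. Among the sets of nodes of $R$ whose leaves are exactly $S_u$, let $\hat S_u$ have minimum cut weight and, subject to this, be minimal. The cut function $\partial$ satisfies
$$
\partial(A\cap B)+\partial(A\cup B)\le\partial(A)+\partial(B),\qquad
\partial(A\setminus B)+\partial(B\setminus A)\le\partial(A)+\partial(B).
$$
By minimality, the first inequality gives $\hat S_u\subseteq\hat S_{u'}$ when $u'$ is an ancestor of $u$. The second gives $\hat S_u\cap\hat S_{u'}=\emptyset$ when neither is an ancestor of the other.

Map each auxiliary node to the deepest $u$ whose set contains it, or to $g$ if there is none. The link above $u$ then carries $\partial(\hat S_u)$. ∎

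For a non-root node $x$ of $R$, let $w_x$ be the weight of the edge to its parent. Algorithm 1 reduces the height of $R$, given a parameter $\Delta\ge2$.

> **Algorithm 1: Flatten$(R,\Delta)$**
> 1. For each non-root $x$, let $F(x)$ be the sum of $w_y$ over the subtree of $x$, including $x$.
> 2. Set $\operatorname{rank}(x)=\lfloor\log_\Delta(F(x)/w_x)\rfloor$. Give the roots rank $\infty$.
> 3. Let $p'(x)$ be the nearest ancestor of $x$ with strictly larger rank.
> 4. Return the forest $R'$ that joins each non-root $x$ to $p'(x)$ with weight $w_x$.

**Lemma 12.** *The forest $R'$ has height $O(1+\log(k\theta)/\log\Delta)$. The weights of any cut in $R$ and in $R'$ are within a factor $H\Delta$ of each other.*

*Proof.* Ranks strictly increase towards the roots of $R'$, which bounds the height.

Say that $x$ *passes* $y$ if $y$ lies on the path in $R$ from $x$ to $p'(x)$ and $y\ne p'(x)$. Then $x$ is in the subtree of $y$, and $\operatorname{rank}(x)\ge\operatorname{rank}(y)$. Each edge is counted in at most $H$ of the values $F(x)$, so
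$$
\sum_{x\text{ passes }y}w_x\ \le\ \Delta^{-\operatorname{rank}(y)}\sum_{x\text{ passes }y}F(x)\ \le\ \Delta^{-\operatorname{rank}(y)}H\,F(y)\ \le\ H\Delta\,w_y .
$$

The new edge of $x$ can be routed in $R$ along the old edges of the nodes that $x$ passes. The old edge of $x$ can likewise be routed in $R'$ along new edges of such nodes. To see this, note that if $x$ passes $y$, then $p'(y)$ either equals $p'(x)$ or is passed by $x$. So both $x$ and its old parent reach $p'(x)$ through these edges.

Each forest can thus be routed in the other with congestion $H\Delta$, and the bound on cuts follows. ∎

### 5.2 Placing a shallow request

A *$(d,b)$-decomposition* of a request partitions its nodes into *bags* of size at most $b$. The bags form a rooted tree of height at most $d$ with root bag $\{g\}$. The ends of each edge must lie in one bag, or in two bags of which one is an ancestor of the other.

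Suppose the request has a placement of load 1 and congestion at most $\Lambda$. Regard each server and each link as a resource, so that there are at most $2n$ resources. A VM uses one unit of its server. An edge of bandwidth $f$ uses $f/(\Lambda c_e)$ units of each link $e$ on its route.

A *state* of a bag gives positions to the nodes of that bag and of all its ancestors. Write $\sigma'\succeq\sigma$ if $\sigma'$ extends $\sigma$ and belongs to the same bag or to a descendant. Charge each VM to its bag, and each edge to the lower of its bags. A state $\sigma$ then determines the amount $a_r(\sigma)$ of resource $r$ charged to its bag. Consider the following constraints on variables $y_\sigma\ge0$:
$$
\begin{aligned}
y_\sigma&=1&&\text{for the unique state of the root,}\\
\sum_{\sigma'\succeq\sigma,\ \sigma'\text{ a state of }B}y_{\sigma'}&=y_\sigma&&\text{for every }\sigma\text{ and every child }B\text{ of its bag,}\\
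\sum_{\sigma'\succeq\sigma}a_r(\sigma')\,y_{\sigma'}&\le y_\sigma&&\text{for every }\sigma\text{ and every }r.
\end{aligned}\tag{4}
$$

> **Algorithm 2: Place**
> 1. Solve (4), and choose the state of the root.
> 2. Proceed downwards. When a bag has chosen $\sigma$, each of its children independently chooses a state $\sigma'\succeq\sigma$ with probability $y_{\sigma'}/y_\sigma$.
> 3. Return the resulting placement.

**Lemma 13.** *Suppose a request with $n^{O(1)}$ nodes has a placement of load 1 and congestion at most $\Lambda$. Given $\Lambda$ and a $(d,b)$-decomposition, one can deterministically find a placement of load $O(d\log n)$ and congestion $O(d\log n)\cdot\Lambda$ in time $n^{O(db)}$.*

*Proof.* The system has size $n^{O(db)}$, and the indicator vector of the assumed placement satisfies it.

Fix a resource $r$. Conditioned on the choice of $\sigma$, let $Z_\sigma$ be the amount of $r$ charged to its bag and to the descendants of that bag. Let $\mu_\sigma$ be the mean of $Z_\sigma$. The last constraint of (4) says that $\mu_\sigma\le1$.

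Put $\lambda_j=1/(d+1-j)$ for $0\le j\le d$, so that $e^{\lambda_{j-1}}-1\le\lambda_j$. We claim that if the subtree of the bag of $\sigma$ has height at most $j$, then
$$
\mathbb E\big[e^{\lambda_0Z_\sigma}\mid\sigma\big]\le e^{\lambda_j\mu_\sigma}.
$$
This is immediate for $j=0$. For $j\geq1$, let $\sigma'$ be the random state of one child. By induction and convexity,
$$
\mathbb E\big[e^{\lambda_0Z_{\sigma'}}\mid\sigma\big]
\le\mathbb E\big[e^{\lambda_{j-1}\mu_{\sigma'}}\mid\sigma\big]
\le1+(e^{\lambda_{j-1}}-1)\,\mathbb E[\mu_{\sigma'}\mid\sigma]
\le e^{\lambda_j\mathbb E[\mu_{\sigma'}\mid\sigma]}.
$$
Multiplying over the independent children, and by $e^{\lambda_0a_r(\sigma)}$, proves the claim.

Let $Z_r$ be the total use of $r$, and let $\Phi=\sum_re^{\lambda_0Z_r}$. At the root, the claim gives $\mathbb E\Phi\le2en$. Conditional expectations of $\Phi$ can be computed bottom-up over the states, to any required precision. We can therefore fix the choices one at a time and obtain $\Phi\le6n$. Then $Z_r\le(d+1)\ln(6n)$ for every $r$. ∎

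A value of $\Lambda$ within a factor 2 of the best possible is found by trying powers of two.

**Theorem 14.**

*(a) For arbitrary requests with $\theta\le n^{O(1)}$, and for $\log^{15}n\le\alpha\le n$, there is an $(\alpha,\ O(\log^2n/\log\alpha))$-approximation that runs in time $n^{O(\log n/\log\alpha)}$.*

*(b) For tree requests with arbitrary bandwidths, there is a quasi-polynomial time approximation in which both factors are $O(\log^2n/\log\log n)$.*

*(c) For arbitrary requests with quasi-polynomially bounded $\theta$, there is a quasi-polynomial time $(O(\log^5n),\ O(\log^2n/\log\log n))$-approximation.*

*Proof.* (a) Compute $R$ and flatten it with $\Delta=\alpha^{1/4}$. Make each node of $R'$ a bag, with $g$ moved above all the others. This is a $(d,1)$-decomposition with $d=O(\log n/\log\alpha)$. Lemma 13 gives the stated load and running time. By Lemmas 11 and 12, the congestion is at most
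$$
O(\log^3n)\cdot(H\Delta)^2\cdot O(d\log n)\cdot\mathrm{OPT}=O(\sqrt\alpha\,\log^7n)\cdot\mathrm{OPT}.
$$
This is at most $\alpha\cdot\mathrm{OPT}$ for large $n$. Instances of bounded size are solved exactly.

(b) Put $b=\lceil\log n\rceil$. A tree on $z$ nodes has a nonempty set of at most $b$ nodes whose removal leaves components of size at most $z/b$. To find it, repeatedly select a deepest node whose remaining subtree has more than $z/b$ nodes, and detach that subtree. Make this set a bag below $\{g\}$ and recurse on the components. This gives a $(d,b)$-decomposition with $d=O(\log n/\log\log n)$, and Lemma 13 applies.

(c) Apply the construction in (b) to each component of $R-g$, and use Lemma 11. ∎

### 5.3 Other Objective Functions

The objective of [BLNZ15] treats servers and links alike. In our model it is the larger of the load and the congestion.

**Corollary 15.** *For tree requests on tree networks, the larger of load and congestion can be approximated within $O(\log^2n/\log\log n)$ in quasi-polynomial time. Unless $\mathcal{NP}\subseteq\mathrm{SUBEXP}$, no quasi-polynomial time algorithm achieves $o(\log^2n/\log\log n)$, even for unweighted requests.*

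*Proof.* For the algorithm, repeat the proof of Theorem 14(b), with each VM using $1/\Lambda$ units of its server. For the lower bound, apply Lemma 5 with $n=2^{\lceil N_0^\delta\rceil}$ and $\alpha=\log^2n$, as in Theorem 7. The optimum is 1 for a yes-graph, and it exceeds $\min\{\alpha,\beta\}=\Omega_\delta(\log^2n/\log\log n)$ for a no-graph. ∎

## 6 Conclusion and Future Work

The hardness of bandwidth-aware allocation does not depend on a full data center. Unless $\mathcal{NP}\subseteq\mathrm{SUBEXP}$, the best tradeoff available in quasi-polynomial time is $\beta\log\alpha=\Theta(\log^2n)$, for polynomially bounded bandwidth ratios and $\log^{15}n\le\alpha\le n^{1/(\log\log n)^2}$.

Three questions remain. Our algorithm runs in polynomial time only when $\alpha=n^{\Omega(1)}$, and we do not know whether the whole tradeoff can be attained in polynomial time. For networks of fixed height we have excluded constant overload, but we have not determined the threshold, and height three is of particular practical interest. Finally, our reductions use networks in which some links have more capacity than the links above them. It would be useful to know whether constant overload suffices when capacities never decrease towards the gateway.

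## References

[AR06] K. Andreev and H. Räcke. Balanced graph partitioning. *Theory Comput. Syst.*, 2006.

[Ber97] B. Berger. The fourth moment method. *SIAM J. Comput.*, 1997.

[BLNZ15] N. Bansal, K.-W. Lee, V. Nagarajan and M. Zafer. Minimum congestion mapping in a cloud. *SIAM J. Comput.*, 2015.

[BLR25] É. Bamas, S. Li and L. Rohwedder. Randomized rounding over dynamic programs. arXiv:2511.03490.

[CK04] C. Chekuri and S. Khanna. On multidimensional packing problems. *SIAM J. Comput.*, 2004.

[CMM25] C. Carlson, Y. Makarychev and R. Mosenzon. Hardness of approximation for shortest path with vector costs. Preprint, 2025.

[DKPS12a] D. Dutta, M. Kapralov, I. Post and R. Shinde. Optimal bandwidth-aware VM allocation for Infrastructure-as-a-Service. arXiv:1202.3683.

[DKPS12b] D. Dutta, M. Kapralov, I. Post and R. Shinde. Embedding paths into trees: VM placement to minimize congestion. *ESA*, 2012.

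[F+21] A. Figiel, L. Kellerhals, R. Niedermeier, M. Rost, S. Schmid and P. Zschoche. Optimal virtual network embeddings for tree topologies. *SPAA*, 2021.

[FHKS02] U. Feige, M. Halldórsson, G. Kortsarz and A. Srinivasan. Approximating the domatic number. *SIAM J. Comput.*, 2002.

[G+22] X. Guo, G. Kortsarz, B. Laekhanukit, S. Li, D. Vaz and J. Xian. On approximating degree-bounded network design problems. *Algorithmica*, 2022.

[GLL19] F. Grandoni, B. Laekhanukit and S. Li. $O(\log^2k/\log\log k)$-approximation algorithm for directed Steiner tree: a tight quasi-polynomial-time algorithm. *STOC*, 2019.

[GRST21] G. Goranci, H. Räcke, T. Saranurak and Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. *SODA*, 2021.

[HHR03] C. Harrelson, K. Hildrum and S. Rao. A polynomial-time tree decomposition to minimize congestion. *SPAA*, 2003.

[HK03] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.

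[MIT26] MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650.

[Pet94] E. Petrank. The hardness of approximation: gap location. *Comput. Complexity*, 1994.

[Räc02] H. Räcke. Minimizing congestion in general networks. *FOCS*, 2002.

[RS20] M. Rost and S. Schmid. On the hardness and inapproximability of virtual network embeddings. *IEEE/ACM Trans. Netw.*, 2020.

[San21] S. Sandeep. Almost optimal inapproximability of multidimensional packing problems. *FOCS*, 2021.

[Zuc07] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory Comput.*, 2007.
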